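# Distributed Solution of Linear Systems with Stragglers: Each Straggler Takes a Square Root of the Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum reduces the number of rounds needed to solve a distributed linear system from order $\kappa$ to order $\sqrt\kappa$, provided that every machine answers in every round. We determine how much of this gain survives when some machines do not. A taskmaster works with machines that hold parts of a consistent system. In each round up to $s$ machines fail to answer, and the condition number is at most $\kappa$ whichever $s$ machines are removed. We show that the worst-case number of rounds needed for relative error $\varepsilon$ is
$$\Theta\big(\kappa^{1-2^{-(s+1)}}\log(1/\varepsilon)\big),$$
with universal constants. One straggler therefore raises $\kappa^{1/2}$ to $\kappa^{3/4}$, and $\log_2\log_2\kappa$ stragglers remove acceleration altogether. The upper bound is attained by a new nested momentum method, which uses one projection per machine per round and allows outages of unbounded length. The lower bound holds in high dimension for every randomized protocol with subquadratic communication, even if the outages are announced in advance. We also find the optimal dependence on the length of the outages, and extend both bounds to gradient-based methods.

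## 1 Introduction

Large linear systems are often stored across many machines, and the time needed to solve them is then governed by the number of communication rounds. The main tool for reducing this number is momentum. In the Accelerated Projection-Based Consensus (APC) method of Azizan-Ruhi, Lahouti, Avestimehr and Hassibi [1], each machine projects onto its own equations and a taskmaster combines the results. APC needs order $\sqrt\kappa$ rounds per digit of accuracy, where the block Cimmino method needs order $\kappa$. The dependence of $\kappa$ on the data is studied further in [2].

This speed-up requires the same operator to be applied in every round. In a large cluster, however, a few machines are usually slow, disconnected or restarting. If the system is overdetermined, the remaining machines may still define a well-conditioned problem with the same solution. One might then expect a single straggler among thousands of machines to be harmless. In this paper we ask whether that is so, and what the best response to stragglers is.

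Three approaches are in use. The master can ignore the stragglers, which tolerates arbitrary outages but gives unaccelerated guarantees [3, 4]. It can assume bounded delays, in which case acceleration is possible when the delays are short [5]. It can also replicate or encode the data so that missing answers can be reconstructed [6, 7], which requires control over where the data are stored. Projection methods over changing networks have been analyzed as well, without acceleration [8]. For data that stay in place, many machines, and outages of unbounded length, we know of no earlier guarantee better than order $\kappa$.

On the side of lower bounds, Arjevani and Shamir [9] showed that order $\sqrt\kappa$ rounds are needed without stragglers. They assumed that the iterates lie in certain linear spans, and asked for multi-round bounds without such assumptions. Tight bounds for matrix-vector queries appear in [10]. Acceleration is also known to fail on networks whose topology keeps changing [11, 12]. These results do not determine the cost of a fixed number of missing machines.

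Our main contribution is to determine this cost up to universal constants. Suppose that at most $s$ machines straggle in each round, and that every machine answers at least once in any $\tau$ consecutive rounds, where $\tau=\infty$ is allowed. Then the worst-case number of rounds is
$$\Theta\Big(\min\big\{\tau\sqrt\kappa,\ \kappa^{1-2^{-(s+1)}}\big\}\,\log(1/\varepsilon)\Big).\tag{1}$$
The first term is achieved by waiting. The second is achieved by a method we call *Nested Projection-Based Consensus* (NPC), which uses the waiting time to run further accelerated iterations without the missing machine (Section 3). We compare it with existing methods (Section 4) and prove that no protocol with subquadratic communication does better (Section 5). Finally, we extend both results to smooth convex optimization (Section 6).

## 2 The Setup

Let $Ax=b$ be a system of $N$ equations in $n$ unknowns with a unique solution $x^*$. Machine $i\in\{1,\dots,m\}$ holds a block $[A_i,b_i]$ of $p_i$ linearly independent rows. The master holds no data. For a set $S$ of machines, define
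$$X_S=\frac1m\sum_{i\in S}A_i^T(A_iA_i^T)^{-1}A_i,$$
and write $X$ when $S$ contains all machines. The rate of APC is governed by the condition number of $X$.

In each round the master sends a message to each machine. All but at most $s$ machines answer, and the others are the *stragglers* of that round. They may change arbitrarily from round to round, subject to each machine answering at least once in any $\tau$ consecutive rounds.

When $\tau=\infty$, some $s$ machines may never answer, so the others must determine $x^*$. The relevant condition number is therefore
$$\kappa_s=\frac{\lambda_{\max}(X)}{\min_{|S|\ge m-s}\lambda_{\min}(X_S)}.$$
The master knows an upper bound $L$ on the numerator and a lower bound $\mu>0$ on the denominator. We write
$$\kappa=L/\mu,\qquad \nu=\kappa^{2^{-(s+1)}}.$$
If the same machines straggled in every round, APC on the others would still need only $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. The whole loss in (1) is thus caused by the stragglers changing over time.

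## 3 Nested Projection-Based Consensus

### 3.1 The Algorithm

On receiving a vector $y$, machine $i$ returns $A_i^T(A_iA_i^T)^{-1}(A_iy-b_i)$, the difference between $y$ and its projection onto the local solution set. Once all machines in $S$ have answered, the master knows
$$g_S(y)=X_S(y-x^*).$$

The building block is a short run of Nesterov's method [13, 14]. A *burst* of length $k$ on $S$ from $u$ sets $x_0=z_0=u$ and, for $t=0,\dots,k-1$, computes
$$y_t=\frac{t\,x_t+2z_t}{t+2},\qquad x_{t+1}=y_t-\frac1Lg_S(y_t),\qquad z_{t+1}=z_t-\frac{t+1}{2L}g_S(y_t).\tag{2}$$
Its output is
$$u^+=\frac{\alpha x_k+z_k}{1+\alpha},\qquad \alpha=\frac{k^2}{4\kappa}.\tag{3}$$
A burst divides $\|u-x^*\|^2$ by at least $1+\alpha$. This measure of progress does not depend on $S$, so bursts on different sets can be chained.

Consider first one straggler. The master runs a burst of length about $\sqrt\kappa$ on all machines. Whenever an answer is missing, it keeps asking for it. While that machine stays silent, all the others must answer, so the master uses them to run bursts of length $k$ on a second copy of the estimate.

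Each step of the long burst interrupts at most one short burst, so about $k\sqrt\kappa$ rounds are lost to interruptions. On the other hand, about $\kappa/k^2$ completed short bursts reduce the error as much as the long burst would, and they take $\kappa/k$ rounds. One of the two copies therefore succeeds within $O(k\sqrt\kappa+\kappa/k)$ rounds. For $k\approx\kappa^{1/4}$ this is $O(\kappa^{3/4})$.

With $s$ stragglers, the short bursts face $s-1$ stragglers of their own, and we recurse. The lengths
$$k_0=\lfloor\nu/4\rfloor,\qquad k_j=2^jk_{j-1}^2\quad(j=1,\dots,s)$$
are chosen so that the losses over all levels multiply to a constant.

> **Algorithm 1. NPC: Nested Projection-Based Consensus**
>
> **Main loop:** repeat $\bar x\leftarrow\text{Solve}(s,\{1,\dots,m\},\bar x)$.
>
> **Solve**$(j,S,u)$:
>
> 1. Set $u'\leftarrow u$ and start a burst of length $k_j$ on $S$ from $u$.
> 2. For $t=0,\dots,k_j-1$:
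>    - Send $y_t$ to all machines in $S$. This takes one round.
>    - For each $i\in S$ that did not answer, in turn, repeat the following until $i$ answers:
>      - Run $\text{Solve}(j-1,S\setminus\{i\},u')$, resending $y_t$ to $i$ in each of its rounds.
>      - If $i$ answers in one of these rounds, abandon the inner call at once.
>      - Otherwise replace $u'$ by its output. If $2^jk_j$ inner calls have been completed since Step 1, **return** $u'$.
>    - Perform the update (2).
> 3. **Return** $u^+$ from (3).

If several awaited machines answer in the same round, the outermost call takes priority and all calls inside it are abandoned. If $\nu<4$, no nesting is needed. In that case NPC performs, in each round, a burst of length one on the machines that happen to answer.

### 3.2 Convergence Analysis

Let $\bar x(t)$ be the value of $\bar x$ after $t$ rounds.

**Theorem 1.** *For every pattern of at most $s$ stragglers per round, including patterns chosen adaptively, NPC satisfies*
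$$\|\bar x(t)-x^*\|\le2\exp\Big(-\frac{t}{2600\,\kappa^{1-2^{-(s+1)}}}\Big)\,\|\bar x(0)-x^*\|.$$

The proof is in Appendix A. We have not optimized the constant.

### 3.3 Computational Complexity and Precision

In each round a machine receives one vector, computes one projection and returns one vector. This takes $2p_in$ multiplications after a local factorization, as in APC. Machines keep no iterates, so a returning machine has nothing to catch up on. The master stores a constant number of vectors per level, and there are at most $\log_2\log_2\kappa$ levels when $\nu\ge4$.

For a fixed straggler pattern and number of rounds, the output depends linearly on errors in the answers, with coefficients bounded independently of $n$. Hence, when the scale of $x^*$ is known and the other parameters are fixed, $O(n\log n)$ bits per answer suffice.

## 4 Comparison with Related Methods

### 4.1 Ignoring the Stragglers

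The block Cimmino step $\bar x\leftarrow\bar x-g_S(\bar x)/L$, taken with the set $S$ that answered, contracts the error by $1-1/\kappa$. This is the principle behind [3, 4]. NPC improves the resulting bound by a factor of order $\nu$, which is a power of $\kappa$ for every fixed $s$.

### 4.2 Waiting for the Stragglers

The master can repeat each query until everyone has answered, which takes at most $\tau$ rounds. APC, or repeated bursts of length $\lceil\sqrt\kappa\rceil$, then needs $O(\tau\sqrt\kappa\log(1/\varepsilon))$ rounds. This is optimal for span methods when *every* gradient is delayed by $\tau$ rounds [15]. Section 5 shows that, for $\tau\le\kappa^{1/4}$, one missing machine at a time is already as harmful, even though its equations are redundant.

### 4.3 Replication and Coding

If each block can be copied to $s+1$ machines, every answer arrives and APC runs unchanged. Coded schemes [6, 7] refine this idea. Our lower bound concerns data whose placement is given. It shows that such designed redundancy can save a power of $\kappa$ over the redundancy that an overdetermined system already has.

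### 4.4 Time-Varying Networks

The lower bounds of [11, 12, 16] use a changing communication graph to keep distant nodes apart. Here every responsive machine is one hop from the master, and the equations available in any round differ from one fixed system by at most $s$ blocks.

**Table 1.** Worst-case rounds per digit of accuracy, up to constants.

| Method | $s=1$ | $s=2$ | General $s$ |
|---|---|---|---|
| Block Cimmino, ignoring stragglers | $\kappa$ | $\kappa$ | $\kappa$ |
| APC, waiting | $\tau\sqrt\kappa$ | $\tau\sqrt\kappa$ | $\tau\sqrt\kappa$ |
| NPC (Theorem 1) | $\kappa^{3/4}$ | $\kappa^{7/8}$ | $\kappa^{1-2^{-(s+1)}}$ |
| Lower bound for $\tau=\infty$ (Theorem 2) | $\kappa^{3/4}$ | $\kappa^{7/8}$ | $\kappa^{1-2^{-(s+1)}}$ |

## 5 A Matching Lower Bound

We allow a very general class of methods. In a *protocol*, each non-straggling machine writes a self-delimiting bit string on a common board in each round. The string may be any measurable function of the machine's data, the earlier rounds of the board, and shared randomness. Stragglers may read the board. The output $\hat x$ is any function of the board and the randomness. Messages from the master are free in this model, since every machine can compute them.

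The total number of bits must be limited, because otherwise the machines could send all their equations in one round.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $s\ge1$, $\tau\in\{2,3,\dots,\infty\}$, $\kappa\ge C$ and $0<\varepsilon\le1/8$. There exist $m\le Cs\kappa^{1-2^{-s}}$, a number $\delta>0$, a fixed straggler pattern with parameters $s$ and $\tau$, and, for infinitely many $n$, a distribution over consistent systems with $N\le17n$ and $\kappa_s\le\kappa$, such that the following holds. Every protocol that writes at most $\delta n^2$ bits and uses at most*
$$c\,\min\big\{\tau\sqrt\kappa,\ \kappa^{1-2^{-(s+1)}}\big\}\log(1/\varepsilon)$$
*rounds achieves $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ with probability at most $1/10$.*

*If $s\ge(\log_2\kappa)^2$, the same holds with $m\le Cs^2$ machines.*

The proof is in Appendix B. Together with Theorem 1 and Section 4.2, this gives (1). The last assertion shows that acceleration can be lost completely with only $O(\log^4\kappa)$ machines.

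For $s=1$ and $\tau=\infty$, the instance is built on a weighted graph. A chain of about $\sqrt\kappa$ heavy vertices is joined by strong links, each held by its own machine. Each link is bypassed by a weak path of about $\kappa^{1/4}$ light vertices. Removing any one link changes the total resistance, and the condition number, by only a constant factor. But if the machines go down one after another, as in a rolling restart, information about the solution must travel along every weak path. This takes order $\kappa^{3/4}$ rounds.

Blocking shortcuts just as information reaches them is an idea from broadcasting with dynamic faults [17], where time is measured against the diameter. Here the shortcuts must be weighted so that a spectral gap survives every deletion of $s$ machines.

We must also prevent machines from describing distant parts of the graph ahead of time. For this we hide the solution in random subspaces, which were used for one-way lower bounds in [18]. We then bound what a message can reveal through an inequality from integral geometry.

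## 6 An Extension to Gradient-Based Methods

Suppose now that machine $i$ holds a function $f_i$ and answers with its gradient. Put $f_S=\sum_{i\in S}f_i$, and run Algorithm 1 with $g_S=\nabla f_S$.

**Proposition 3.** *Suppose that the functions $f_S$ with $|S|\ge m-s$ are convex, have $L$-Lipschitz gradients, share the same nonempty set of minimizers $\mathcal X^*$, and satisfy*
$$f_S(x)-\min f_S\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2.$$
*Then Theorem 1 holds with $\operatorname{dist}(\cdot,\mathcal X^*)$ in place of $\|\cdot-x^*\|$. The lower bound of Theorem 2 also holds for this class, already for $f_i(x)=\frac12\|A_ix-b_i\|^2$.*

Thus (1) also describes smooth strongly convex learning in the interpolation regime, where one model fits the data of every machine.

## 7 Conclusion

Momentum gives a speed-up of $\sqrt\kappa$ without stragglers, and each additional straggler replaces the best possible speed-up by its square root. Waiting is optimal for short outages, and nested bursts are optimal for long ones.

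The bounds are worst-case over the number of machines, the dimension and the straggler pattern. The constant $\delta$ in Theorem 2 is exponentially small in the other parameters, so that theorem is a statement about very high dimension. We have not determined the exact dependence on $m$, and we have not treated random outages or inconsistent systems.

## References

[1] N. Azizan-Ruhi, F. Lahouti, S. Avestimehr, B. Hassibi. Distributed solution of large-scale linear systems via accelerated projection-based consensus. arXiv:1708.01413, 2017.

[2] B. Velasevic, R. Parasnis, C. Brinton, N. Azizan. Distributed linear solvers and data heterogeneity. arXiv:2304.10640, 2023.

[3] C. Karakus, Y. Sun, S. Diggavi, W. Yin. Straggler mitigation in distributed optimization through data encoding. NIPS, 2017.

[4] S. Liu, N. Gupta, N. Vaidya. Asynchronous distributed optimization with redundancy in cost functions. Preprint, 2021.

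[5] R. Hannah, F. Feng, W. Yin. A2BCD: Asynchronous acceleration with optimal complexity. ICLR, 2019.

[6] R. Tandon, Q. Lei, A. Dimakis, N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. ICML, 2017.

[7] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. IEEE Trans. Inform. Theory, 2018.

[8] S. Mou, J. Liu, A. S. Morse. A distributed algorithm for solving a linear algebraic equation. IEEE Trans. Automat. Control, 2015.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[10] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[11] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

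[12] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? ICML, 2023.

[13] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.

[14] A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. Found. Trends Optim., 2021.

[15] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[16] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

[17] B. Chlebus, K. Diks, A. Pelc. Broadcasting in synchronous networks with dynamic faults. Networks, 1996.

[18] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[19] N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. System Sci., 1994.

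[20] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab., 1991.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

[22] H. Busemann, E. Straus. Area and normality. Pacific J. Math., 1960.

[23] E. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. Math. Ann., 1991.

[24] R. Gardner. The dual Brunn–Minkowski theory for bounded Borel sets: Dual affine quermassintegrals and inequalities. Adv. Math., 2007.

[25] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[26] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

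# Supplementary Material

## A Proof of the Upper Bound

We prove the first assertion of Proposition 3. Theorem 1 is the case $f_S(x)=\frac12(x-x^*)^TX_S(x-x^*)$. Write $\Delta(x)=\operatorname{dist}(x,\mathcal X^*)^2$, which is a convex function.

**Lemma 4.** *A burst of length $k$ on a set $S$ with $|S|\ge m-s$ satisfies $\Delta(u^+)\le\Delta(u)/(1+k^2/(4\kappa))$.*

*Proof.* We use the standard potential for Nesterov's method [14]. Let $f=f_S-\min f_S$, and let $x^*$ be the point of $\mathcal X^*$ nearest to $u$. Put
$$W_t=\frac{t(t+1)}{4L},\qquad \gamma_t=W_{t+1}-W_t=\frac{t+1}{2L},\qquad g=\nabla f(y_t).$$
Then $W_{t+1}y_t=W_tx_t+\gamma_tz_t$. Smoothness gives $f(x_{t+1})\le f(y_t)-\|g\|^2/(2L)$. Combining this with convexity at $y_t$,
$$W_{t+1}f(x_{t+1})\le W_tf(x_t)+\gamma_t\langle g,z_t-x^*\rangle-\frac{W_{t+1}}{2L}\|g\|^2.$$
Also,
$$\tfrac12\|z_{t+1}-x^*\|^2=\tfrac12\|z_t-x^*\|^2-\gamma_t\langle g,z_t-x^*\rangle+\tfrac12\gamma_t^2\|g\|^2.$$
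Since $\gamma_t^2\le W_{t+1}/L$, the quantity $W_tf(x_t)+\frac12\|z_t-x^*\|^2$ does not increase. The growth condition and $\mu W_k\ge\alpha$ give $\alpha\Delta(x_k)+\Delta(z_k)\le\Delta(u)$. Convexity of $\Delta$ finishes the proof. ∎

If $\nu<4$, each round multiplies $\Delta$ by at most $e^{-1/(8\kappa)}\le e^{-\nu/(32\kappa)}$, which suffices. Assume from now on that $\nu\ge4$, so that $k_0\ge\nu/8$.

**The recursion is well defined.** A call at level $j$ has $|S|=m-s+j$. It lies inside $s-j$ calls, each waiting for a different machine outside $S$. If the call is not abandoned in a given round, all of those machines straggled in that round. Hence at most $j$ machines of $S$ did. In particular, a call at level $0$ never makes an inner call.

**Progress.** We claim that a completed call at level $j$ divides $\Delta$ by at least $1+k_j^2/(4\kappa)$. If it returns $u^+$, this is Lemma 4. Otherwise its output comes from a chain of $2^jk_j=k_j^2/k_{j-1}^2$ completed inner calls. The claim then follows by induction and Bernoulli's inequality.

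**Duration.** Let $D_j$ be the largest number of rounds a call at level $j$ can occupy, whether it is completed or abandoned. Then $D_0\le k_0$. A call at level $j\ge1$ uses at most $k_j$ rounds of its own and completes at most $2^jk_j$ inner calls. It leaves at most one inner call unfinished for each missing answer, hence at most $jk_j$ in total. Therefore
$$D_j\le k_j+(2^j+j)k_jD_{j-1}\le\frac{k_j^2}{k_{j-1}^2}\Big(1+\frac{j+1}{2^j}\Big)D_{j-1}.$$
Since $\sum_{j\ge1}(j+1)2^{-j}=3$, we get $D_s\le e^3k_s^2/k_0$.

**The rate.** By induction, $2^{j+2}k_j=(4k_0)^{2^j}$. Thus $k_s\le\nu^{2^s}=\sqrt\kappa$, and each pass of the main loop multiplies $\Delta$ by at most $e^{-k_s^2/(8\kappa)}$. At least $t/D_s-1$ passes are completed in $t$ rounds, so
$$\Delta(\bar x(t))\le\exp\Big(\frac18-\frac{tk_0}{8e^3\kappa}\Big)\Delta(\bar x(0)).$$
Taking square roots, and using $k_0\ge\nu/8$ and $128e^3<2600$, gives the stated bound. ∎

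## B Proof of the Lower Bound

Throughout, $C$ denotes a universal constant that may change from line to line, and $\kappa$ exceeds a universal constant. Information is measured in nats.

### B.1 A Weighted Graph

Let $C_0\ge1$ be a universal constant, to be fixed in Section B.4. Choose three powers of two:

- $\Lambda$ is the largest with $\Lambda\le\min\{\tau,\sqrt\kappa/\nu\}$;
- $\beta$ is the largest with $\beta\le\sqrt\kappa/C_0$;
- $a$ is the smallest with $a\ge\sqrt\kappa/\Lambda$.

All three are at least $2$, and $a\ge\nu$. Put $T=\beta\Lambda$ and $K=\lfloor\log_2(1/\varepsilon)\rfloor\ge3$. Then
$$aT\le\frac{2\kappa}{C_0},\qquad T\ge\frac1{4C_0}\min\{\tau\sqrt\kappa,\ \kappa/\nu\}.\tag{4}$$

Define the lengths $\ell_j=\min\{4^ja^{2^j-1},\Lambda\}$, and let $h$ be the first index with $\ell_h=\Lambda$. Since $a^{2^s-1}\ge\nu^{2^s-1}=\sqrt\kappa/\nu\ge\Lambda$, we have $1\le h\le s$. The numbers $1=\ell_0<\dots<\ell_h<T$ are powers of two.

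Define the level weights $\omega_j=2^{-j}\ell_j$ for $j<h$, and $\omega_h=\Lambda$. Direct substitution gives, for $1\le j\le h$,
$$\omega_j\ge2\omega_{j-1},\qquad \frac{\ell_j}{\ell_{j-1}\omega_{j-1}}\le8a\,2^{-j},\qquad \frac{T}{\ell_h\omega_h}\le a.\tag{5}$$

The graph has vertices $0,1,\dots,KT$. For $0\le j\le h$, consecutive multiples of $\ell_j$ are joined by an edge of *level* $j$. Edges of level at least one are *shortcuts*. We identify an edge with the interval it spans. Each edge of level $j<h$ lies inside one edge of level $j+1$, its *parent*.

The level of a vertex $v\ge1$ is the largest $j\le h$ such that $\ell_j$ divides $v$. Its *stage* is $\lceil v/T\rceil$, and an edge has the stage of its right endpoint. A *cell* is a vertex $v\ge1$ or an edge, viewed as a set of one or two vertices. A cell $c$ of level $j$ and stage $k$ has weight
$$w_c=2^{-k}\omega_j.$$

We record three properties of these weights.

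**(W1)** Every nonzero vertex $v$ of a cell $c$ has $w_v\ge w_c$, with equality for at least one of them. For an edge of level $j$, equality holds at the endpoint that is an odd multiple of $\ell_j$.

**(W2)** For $v\ge1$, we have $\sum_{c\ni v}w_c\le5w_v$. Indeed, $v$ meets at most two edges of each level up to its own, and the $\omega_j$ grow at least geometrically.

**(W3)** Omitting the factor $2^{-k}$, the vertices of each stage have the same total weight $V\le\sum_j\omega_jT/\ell_j\le3T$. In the same units, the vertices strictly inside an edge of level $j$ have total weight at most $2\ell_j$.

### B.2 The Machines and the Straggler Pattern

There are three basic groups of $32s$ machines each. Every machine of the first group holds all edges $\{2v,2v+1\}$. Every machine of the second holds all edges $\{2v-1,2v\}$. Every machine of the third holds all vertex cells.

Each shortcut of level $j$ is held by
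$$r_j=1+\Big\lfloor\frac{s-h}{2j^2}\Big\rfloor$$
further machines. Note that $\sum_{j=1}^hr_j\le s$. Shortcuts that differ by a shift by a multiple of $T$ have the same holders. Otherwise the sets of holders are disjoint.

The number of machines is at most $96s+sT/\ell_1$. This is at most $Cs\kappa^{1-2^{-s}}$, because $T/\Lambda\le\sqrt\kappa$ and $T/a\le\Lambda^2\le\kappa^{1-2^{-s}}$.

Given a set of removed machines, call an edge *dead* if more than half of its holders are removed, and *alive* otherwise. Removing $s$ machines leaves all edges of level $0$ alive. The assignment has two further properties.

**(M1)** The cells of any one machine are pairwise disjoint, and no machine holds shortcuts of two levels.

**(M2)** Removing $y\le s$ machines that hold level-$j$ shortcuts kills at most $4y/r_j$ of those shortcuts in each stage.

**An assignment with few machines.** Suppose that $s\ge(\log_2\kappa)^2$. Since $a\ge2$, we have $h\le1+\log_2\log_2\kappa$, and so $r_j\ge s/(4h^2)$. We can then use polynomial designs as in [19].

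Split the shortcuts of level $j$ into two classes by taking alternate ones. Take a field $\mathbb F$ with $r_j\le|\mathbb F|\le2r_j$ and a subset $U\subseteq\mathbb F$ of size $r_j$. Give each class its own array $U\times\mathbb F$ of machines. Assign distinct polynomials of degree less than $D=\lceil\log_2\kappa\rceil$ to the shortcuts of the class in one stage, and repeat this in every stage. The holders of a shortcut are the points of the graph of its polynomial over $U$. Discard machines that hold nothing.

This uses at most $96s+4\sum_jr_j^2\le Cs^2$ machines, and (M1) holds. Two shortcuts of one stage share fewer than $D$ holders. If (M2) failed, we could choose $x=\lfloor4y/r_j\rfloor+1\le16h^2+1$ dead shortcuts of level $j$ in one stage. For large $\kappa$ we have $xD\le r_j/2$, so inclusion–exclusion would give
$$y\ge\frac{xr_j}2-\frac{x^2D}2\ge\frac{xr_j}4>y.$$
Hence (M2) holds. The rest of the proof applies to both assignments.

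**The pattern.** The stragglers in round $t$ are the holders of the shortcuts $\{u,v\}$ with $u\le2t<v$. There is at most one such shortcut per level, so there are at most $s$ stragglers. By (M1), no machine is silent for more than $\Lambda/2\le\tau-1$ consecutive rounds.

### B.3 The Spectral Gap Survives Every Deletion

The next lemma uses the method of canonical paths [20].

**Lemma 5.** *Remove any set of at most $s$ machines. Every real function $\phi$ on the vertices with $\phi_0=0$ satisfies*
$$\sum_{v\ge1}w_v\phi_v^2\le CaT\sum_{e=\{u,v\}\text{ alive}}w_e(\phi_u-\phi_v)^2.$$

*Proof.* First consider one stage. Shift it to $[0,T]$, omit the factor $2^{-k}$, and write $\omega(c)$ for the resulting weight of a cell.

A dead shortcut of level $j$ has *type* $0$ if it has no alive ancestor. It has type $q\ge1$ if its lowest alive ancestor has level $h-q+1$. Let $n_{jq}$ count the dead shortcuts of level $j$ and type $q$.

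If $n_{jq}>0$, each of the levels $j+1,\dots,h-q$ contains a dead shortcut and so accounts for a removed machine. At most $s-h+q+j$ removed machines then belong to level $j$. By (M2) and the definition of $r_j$,
$$n_{jq}\le\frac{4(s-h+q+j)}{r_j}\le8j^2+4(q+j).\tag{6}$$

For $1\le v\le T$, consider the alive edges contained in $[0,v]$ that are maximal under inclusion. They form a path from $0$ to $v$. Let $\rho_v$ be its resistance, the sum of $1/\omega(e)$ over its edges. These edges are of three kinds.

1. Edges of level $h$. By (5), they contribute at most $a$.
2. Edges whose parent has $v$ in its interior. There is at most one such parent per level, so by (5) they contribute at most $8a$.
3. Edges whose parent lies in $[0,v]$. By maximality that parent is dead. If it has level $j$, its children contribute at most $8a2^{-j}$.

Suppose that a parent in the third case has type $q\ge1$. By maximality, its lowest alive ancestor is not contained in $[0,v]$, and so has $v$ in its interior. By (W3), such vertices $v$ have total weight at most $2\ell_{h-q+1}\le2^{1-q}T$. The vertex $T$ is never among them. Hence (6) gives
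$$\rho_T\le9a+8a\sum_jn_{j0}2^{-j}\le Ca,$$
$$\sum_{v=1}^T\omega(v)\rho_v\le3T\Big(9a+8a\sum_{j,q}n_{jq}2^{-j-q}\Big)\le CaT.$$

Now let $\mathcal E_k$ be the sum of $\omega(e)(\phi_u-\phi_v)^2$ over the alive edges of stage $k$, and put $\psi_k=\phi_{kT}$. The Cauchy–Schwarz inequality along the paths gives
$$(\psi_k-\psi_{k-1})^2\le Ca\,\mathcal E_k,\qquad \sum_{v\text{ in stage }k}\omega(v)(\phi_v-\psi_{k-1})^2\le CaT\,\mathcal E_k.$$
Since $\psi_0=0$, the first inequality implies
$$2^{-k/2}|\psi_k|\le\sum_{l\le k}2^{-(k-l)/2}\,(Ca\,2^{-l}\mathcal E_l)^{1/2}.$$
Young's convolution inequality then gives $\sum_k2^{-k}\psi_k^2\le Ca\sum_k2^{-k}\mathcal E_k$. Finally,
$$\sum_{v\ge1}w_v\phi_v^2\le\sum_k2^{-k}\big(CaT\,\mathcal E_k+6T\psi_{k-1}^2\big)\le CaT\sum_k2^{-k}\mathcal E_k.\qquad∎$$

### B.4 The Linear System

Let $d$ be a large multiple of $4s\prod_jr_j$. Each vertex $v\ge1$ carries unknowns $x_v\in\mathbb R^d$, so $n=KTd$.

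Draw independent vectors $\zeta_v\sim\mathcal N(0,I_d)$ for $v=0,\dots,KT$. For a cell $c$, let $\zeta_c$ be the concatenation of its vectors, and put $\theta_c=\zeta_c/\|\zeta_c\|$. Draw $d/4$ rows if $c$ is a shortcut and $8d$ rows otherwise, each from $\mathcal N(0,I-\theta_c\theta_c^T)$. All rows are independent given $\zeta$.

Divide the rows of each cell equally among its holders. Machine $i$ receives a matrix $G_{c,i}$ with at most $d/4$ rows. Its equations for this cell are
$$\sqrt{w_c/d}\;G_{c,i}\,\big(x_v/\sqrt{w_v}\big)_{v\in c}=0,$$
where the entry for $v=0$ is replaced by the constant $\zeta_0$. The system has $N\le17n$ equations and the solution $x_v^*=\sqrt{w_v}\,\zeta_v$.

Let $G_{c,S}$ and $A_S$ collect the rows held by the machines in $S$.

**Lemma 6.** *With probability tending to one as $d\to\infty$, we have $d/2\le\|\zeta_v\|^2\le2d$ for all $v$, and*
$$\tfrac19I\preceq A_iA_i^T\preceq25I,\qquad A^TA\preceq125I,\qquad A_S^TA_S\succeq\frac{I}{CaT}$$
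*for all $i$ and all $S$ with $|S|\ge m-s$.*

*Proof.* A standard Gaussian $q\times r$ matrix with $q\ge r$ has all its singular values within $\sqrt r+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$ [21]. Given $\zeta$, the matrix $G_{c,S}$ is standard Gaussian on $\theta_c^\perp$. The numbers of cells and of sets $S$ do not depend on $d$. So, with probability tending to one, the bounds on $\|\zeta_v\|$ hold together with the following statements for all $|S|\ge m-s$.

(a) $\|G_{c,S}\|^2\le25d$ for every cell.

(b) $\|G_{v,S}\xi\|^2\ge d\|\xi\|^2$ for every vertex cell $v$ and every $\xi\perp\zeta_v$. Here at least $7d$ rows remain.

(c) $\|G_{e,S}(0,\zeta_v)\|^2\ge d^2/64$ for every alive edge $e=\{u,v\}$ with $u<v$. Here at least $d/8$ rows remain, and the component of $(0,\zeta_v)$ orthogonal to $\theta_e$ has squared norm at least $d/4$.

(d) For $v\in c$, the $d$ columns of $G_{c,i}$ that belong to $v$ form a matrix $H$ with $HH^T\succeq(d/9)I$. Here $H$ has at most $d/4$ rows and is standard Gaussian on $\zeta_v^\perp$.

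By (M1), $A_iA_i^T$ is block diagonal with one block per cell. Its bounds follow from (a), (d) and (W1).

For $y\in\mathbb R^n$, put $\xi_v=y_v/\sqrt{w_v}$ and $\xi_0=0$. Then
$$Q:=\|A_Sy\|^2=\sum_c\frac{w_c}d\|G_{c,S}\xi_c\|^2.$$
By (a) and (W2), $Q\le125\|y\|^2$.

For the lower bound, write $\xi_v=\phi_v\zeta_v+\xi_v^\perp$ with $\xi_v^\perp\perp\zeta_v$. By (b),
$$\sum_{v\ge1}w_v\|\xi_v^\perp\|^2\le Q.$$
For an alive edge $e=\{u,v\}$, the identity $G_{e,S}\zeta_e=0$ gives
$$G_{e,S}\xi_e=(\phi_v-\phi_u)\,G_{e,S}(0,\zeta_v)+G_{e,S}(\xi_u^\perp,\xi_v^\perp).$$
By (a) and (c),
$$\frac{d^2}{64}(\phi_v-\phi_u)^2\le2\|G_{e,S}\xi_e\|^2+50d\big(\|\xi_u^\perp\|^2+\|\xi_v^\perp\|^2\big).$$
Multiply by $w_e/d$, sum over the alive edges, and use (W2). This gives $d\sum_ew_e(\phi_v-\phi_u)^2\le CQ$. Lemma 5 now yields
$$\|y\|^2\le2d\sum_{v\ge1}w_v\phi_v^2+Q\le CaT\,Q.\qquad∎$$

On the event of Lemma 6, $\frac1{25}A_S^TA_S\preceq mX_S\preceq9A_S^TA_S$. By (4), we can fix $C_0$ so that both $\kappa_s$ and $\lambda_{\max}(A^TA)/\min_S\lambda_{\min}(A_S^TA_S)$ are at most $\kappa$. The hard distribution is the one above, conditioned on this event. Until the last step we work without the conditioning.

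### B.5 An Entropy Inequality

We use the Busemann–Straus–Grinberg inequality [22, 23], in its form for bounded Borel sets [24]. Let $\mathcal K\subset\mathbb R^D$ be such a set, let $1\le k<D$, and let $E$ be a uniformly random $k$-dimensional subspace. With $\mathbb B^k$ denoting the unit ball of $\mathbb R^k$,
$$\mathbb E\bigg(\frac{\operatorname{vol}_k(\mathcal K\cap E)}{\operatorname{vol}_k\mathbb B^k}\bigg)^D\le\bigg(\frac{\operatorname{vol}_D\mathcal K}{\operatorname{vol}_D\mathbb B^D}\bigg)^k.\tag{7}$$

**Lemma 7.** *Let $(\theta_l,G_l)$, $l=1,\dots,r$, be independent pairs. Suppose that $\theta_l$ is uniform on the unit sphere of $\mathbb R^d$ or $\mathbb R^{2d}$, and that, given $\theta_l$, the matrix $G_l$ has between $1$ and $d/4$ independent rows with law $\mathcal N(0,I-\theta_l\theta_l^T)$. Write $\theta=(\theta_l)$ and $G=(G_l)$. Then every finite-valued random variable $Y$ satisfies*
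$$I(\theta;Y)\le2I(\theta;Y\mid G)+\frac{2r}dH(Y).$$

*Proof.* First let $r=1$. Let $D$ be the ambient dimension, $E=\ker G$, and $k=\dim E\ge D/2$. By rotation invariance, $E$ is uniformly distributed. Given $G$, the law of $\theta$ is the uniform measure $\sigma_E$ on the unit sphere of $E$.

Fix a value $y$ of positive probability. Let $F$ be the density of $\theta$ given $Y=y$, relative to the uniform measure. It is bounded. Applying (7) to the set $\{t\vartheta:\|\vartheta\|=1,\ 0\le t\le F(\vartheta)^{1/D}\}$ gives
$$\mathbb E\,\Psi(E)^D\le1,\qquad\text{where }\Psi(E)=\int F^{k/D}\,d\sigma_E.$$

We now use the Gibbs inequality $\mathbb E_P\log f\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}f$ twice:
$$\frac kD\,\mathbb E[\log F(\theta)\mid G,y]\le\mathrm{KL}(P_{\theta\mid G,y}\,\|\,\sigma_E)+\log\Psi(E),$$
$$D\,\mathbb E[\log\Psi(E)\mid y]\le\mathrm{KL}(P_{G\mid y}\,\|\,P_G).$$
Averaging over $G$ and $y$ gives
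$$\frac kDI(\theta;Y)\le I(\theta;Y\mid G)+\frac1DI(G;Y),$$
which proves the case $r=1$.

In general, apply this case conditionally on $\theta_{<l}$:
$$I(\theta_l;Y\mid\theta_{<l})\le2I(\theta_l;Y\mid G_l,\theta_{<l})+\frac2dH(Y).$$
Given $(G_l,\theta_{<l})$, the other matrices are independent of $\theta_l$. Replacing $G_l$ by $G$ can therefore only increase the right side. Summing over $l$ finishes the proof. ∎

### B.6 Information Cannot Outrun the Stragglers

By fixing the shared randomness, we may assume that the protocol is deterministic. Suppose that it writes at most $B=\delta n^2$ bits in $t_0=(K-1)T/2$ rounds. The board then has entropy at most $B$.

Give machine $i$ the input $Z_i$ consisting of $\zeta_0$ and its matrices $G_{c,i}$. This determines $[A_i,b_i]$. The inputs are independent given $\zeta$. The set of inputs that produce a given board $\Pi$ is a product set. As in [25], it follows that the $Z_i$ remain independent given $(\zeta,\Pi)$. Moreover, the conditional law of $Z_i$ is its law given $\zeta$, restricted to a set that depends only on $\Pi$.

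We expose the messages one at a time, and maintain a growing set $R$ of vertices. In round $t$, first put $R=\{0,\dots,2t-1\}$ and expose the messages of the first basic group. Then put $R=\{0,\dots,2t\}$ and expose the remaining messages. The straggler pattern ensures the following property:

> Whenever a machine speaks, each of its cells is either contained in $R$ or disjoint from $R$.

Let $\Pi$ be the messages exposed so far, and define
$$J=I(\zeta;\Pi\mid\zeta_R).$$
Initially $J=0$. By the chain rule, enlarging $R$ does not increase $J$. We show that $J$ grows at most geometrically with each message, in the spirit of the query bounds of [26].

**Lemma 8.** *Exposing one message changes $J$ to some $J'\le3J+2KTB/d$.*

*Proof.* Let machine $i$ send $M$, and put $\Pi'=(\Pi,M)$. Let $\theta$ and $G$ collect $\theta_c$ and $G_{c,i}$ over its cells outside $R$. There are at most $KT$ such cells. They are pairwise disjoint, so given $\zeta_R$ they satisfy the hypothesis of Lemma 7.

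Given $(\zeta,\Pi)$, the law of $Z_i$ depends on $\zeta$ only through $(\theta,\zeta_R)$. Therefore
$$J'-J=I(\theta;M\mid\Pi,\zeta_R)\le I(\theta;\Pi'\mid\zeta_R)\le2I(\theta;\Pi'\mid G,\zeta_R)+\frac{2KTB}d.$$
Given $\zeta_R$, the rest of $Z_i$ is independent of $(\theta,G)$. Also, $M$ is a function of $(Z_i,\Pi)$. Hence
$$I(\theta;\Pi'\mid G,\zeta_R)\le I(\theta;\Pi'\mid Z_i,\zeta_R)\le I(\zeta;\Pi\mid Z_i,\zeta_R).$$

It remains to show that the last quantity is at most $J$. Expand it by the chain rule over the messages $M_l$ in $\Pi$. A message of machine $i$ contributes zero. A message of another machine is independent of $Z_i$ given $(\zeta,M_{<l})$, so
$$I(\zeta;M_l\mid M_{<l},Z_i,\zeta_R)\le I(\zeta,Z_i;M_l\mid M_{<l},\zeta_R)=I(\zeta;M_l\mid M_{<l},\zeta_R).$$
These terms sum to at most $J$. ∎

There are at most $mt_0$ messages, so at the end
$$J\le3^{mt_0}KTB/d=3^{mt_0}(KT)^3\delta d.$$
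Choose $\delta$, independently of $d$, so that this is at most $d/100$. The final set $R$ does not meet the last stage. Since the $\zeta_v$ are independent, the vectors $\zeta_{\rm last}$ of that stage satisfy
$$I(\zeta_{\rm last};\hat x)\le J\le d/100.$$

Let $\mathcal F$ be the event that $\|\hat x_v/\sqrt{w_v}-\zeta_v\|^2\le d/4$ for some $v$ in the last stage. A ball of squared radius $d/4$ has standard Gaussian measure at most $\Pr[\chi_d^2\le d/4]\le e^{-0.3d}$. If $\hat x$ were independent of $\zeta_{\rm last}$, the event $\mathcal F$ would thus have probability at most $Te^{-0.3d}\le e^{-d/4}$ for large $d$. Data processing for relative entropy, applied to the indicator of $\mathcal F$, gives
$$\Pr[\mathcal F]\le\frac{d/100+\log2}{d/4}=0.04+o(1).$$

Now suppose that the event of Lemma 6 holds and that $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. We have $\|x^*\|^2\le2dV$, and the last stage has weight $2^{-K}V$. Some vertex of that stage therefore satisfies
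$$\|\hat x_v/\sqrt{w_v}-\zeta_v\|^2\le2^{K+1}\varepsilon^2d\le2\varepsilon d\le d/4.$$
So $\mathcal F$ occurs. The event of Lemma 6 has probability $1-o(1)$, and hence the success probability under the hard distribution is at most $1/10$ for large $d$.

Finally, $K-1\ge\frac12\log_2(1/\varepsilon)$, and (4) gives
$$t_0\ge\frac1{16C_0}\min\big\{\tau\sqrt\kappa,\ \kappa^{1-2^{-(s+1)}}\big\}\log_2(1/\varepsilon).$$
This proves Theorem 2. Section B.4 bounds the condition numbers of the matrices $A_S^TA_S$ as well, so it also proves the second assertion of Proposition 3. ∎
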